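# Near-Optimal Embedded Subgraphs from the Slowest Error Mode

Claude

*Autonomous unpublished manuscript*

*Abstract*—The embedded subgraphs algorithm (ESA) computes a linear minimum mean-square-error (LMMSE) estimate by block Jacobi iteration on a decomposition of a Gaussian graphical model. We ask how close one can come to the fastest decomposition of a given model. We treat fault-free parallel iterations and models with nonnegative partial correlations. Speed is measured by the time constant $\tau=1/(1-\rho)$, where $\rho$ is the spectral radius of the iteration. Our method weights the edges by the slowest error mode, selects a decomposition of minimum cut weight, and repeats. For subgraphs of at most $L$ nodes, $O(\log\log\tau_J)$ rounds bring $\tau$ within $O(L^3)$ of the optimum $\tau^*$, where $\tau_J$ is the time constant of Jacobi. This additive error is independent of the graph and the coefficients. For $L=2$, the method reaches $\tau^*+100$ in polynomial time, although reaching $\tau^*$ is NP-hard. On planar graphs, for fixed $L$ and $\delta>0$, a variant reaches $(1+\delta)\tau^*+O(L^3)$ in polynomial time.

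*Index Terms*—Block Jacobi, distributed estimation, graph partitioning, graphical models, matrix splitting, sensor networks.

## I. INTRODUCTION

A sensor network that monitors a physical field solves the same estimation problem many times, with new measurements each time. Effort spent once on configuring its solver is therefore repaid throughout its life.

Suppose that $N$ sensors observe a Gaussian field of covariance $\Sigma$ in independent noise of diagonal covariance $R$. The LMMSE estimate from the measurements $y$ solves

$$V\hat x=R^{-1}y,\qquad V:=\Sigma^{-1}+R^{-1}.\tag{1}$$

Delouille, Neelamani, and Baraniuk [1] solve (1) by dividing the graphical model (GM) into small subgraphs, such as singletons, dipoles, and triangles. Each subgraph repeatedly solves its own equations using its neighbors' latest values. In their unidirectional transmission model, the energy per iteration does not depend on which triangles and dipoles are used. The number of iterations does. We ask which of the exponentially many decompositions is fastest, and whether it can be found.

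Classical comparison theorems rank two decompositions when one refines the other [2], and asymptotic rates are known for prescribed regular blocks on grids [3]. Vecharynski, Saad, and Sosonkina [4] use the matrix entries to partition for block Jacobi. For the embedded trees algorithm [5], Chandrasekaran, Johnson, and Willsky [6] choose a new maximum-weight tree at every iteration from the current residual. We know of no earlier bound on the additive distance from the best fixed decomposition.

Our method, *slow-mode recutting* (SMR), alternates two steps.

**Probe:** Find the error pattern $\psi$ that the current decomposition removes most slowly.

**Recut:** Give edge $(i,j)$ the weight $|V_{ij}|\psi_i\psi_j$, and choose a decomposition that cuts the least weight.

The ingredients have precedents. D'Ambra and Vassilevski [7] build multigrid aggregates from a matching weighted by a slow error vector. Greedy reoptimization against a Perron vector is known to work for matrix families whose rows can be chosen independently [8]. Decompositions lack that independence, and a Recut could conceivably create a slower mode elsewhere.

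We prove that this effect is small when the partial correlations are nonnegative, which is the case simulated in [1]. Up to constants depending only on the subgraph size, *each round replaces the excess over the optimal time constant by its square root*. The proof combines a cut-and-paste argument with the level-set technique behind Cheeger's inequality [9].

Section II defines the design problem. Section III presents SMR and its guarantees, and Section IV treats its computational cost. Section V shows that one minimum cut is not enough, and Section VI concludes. The proofs are in the appendices.

## II. GRAPHICAL MODELS AND DECOMPOSITIONS

### A. Splittings and Time Constants

Throughout, $V$ is symmetric positive definite with $V_{ij}\le0$ for $i\ne j$. The sign condition says that the partial correlations are nonnegative. The GM has edge set $\mathcal E=\{(i,j):V_{ij}<0\}$, with each edge counted once, and is assumed connected. Then $V^{-1}$ has positive entries [2]. Vector inequalities are entrywise.

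For a node set $S$, let $\mathcal E(S)$ be the edges inside $S$ and $\partial S$ the edges leaving it. For edge weights $w$, let $w(C)$ be the total weight of an edge set $C$.

A *cut* $C\subseteq\mathcal E$ defines a splitting $V=J_C-K_C$. The symmetric matrix $K_C$ has entries $|V_{ij}|$ on $C$ and zeros elsewhere. We study the parallel, fault-free iteration

$$\hat x^m=J_C^{-1}(R^{-1}y+K_C\hat x^{m-1}).$$

The splitting is regular, so the spectral radius $\rho$ of $J_C^{-1}K_C$ is an eigenvalue and is below one [2]. The *time constant* is

$$\tau(C):=\frac1{1-\rho}=1+\max_{x\ne0}\frac{x^TK_Cx}{x^TVx}.\tag{2}$$

Asymptotically, reducing the worst-case error by a factor $e$ takes between $\tau-1$ and $\tau$ iterations.

Replacing $x$ by $|x|$ shows that the maximum in (2) is attained at some $x\ge0$. Hence $\tau(C)\le\tau_J:=\tau(\mathcal E)$, the time constant of Jacobi.

### B. Admissible Cuts

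We consider two kinds of design.

1) *Embedded subgraphs:* Let $\mathcal B$ be a family of node sets that is *hereditary*: it contains all singletons and is closed under taking subsets. Assume that its members have at most $L$ nodes. A $\mathcal B$-decomposition partitions the nodes into members of $\mathcal B$. Its cut, the set of edges between different parts, is admissible. The embedded triangles algorithm of [1] corresponds to the cliques of at most three nodes.

2) *Embedded trees:* A cut is admissible if the remaining edges form a forest.

Both designs have the following *patching property*. If $C,C'$ are admissible and $S$ is any node set, then

$$(C\cap\mathcal E(S))\ \cup\ \partial S\ \cup\ (C'\cap\mathcal E(S^c))\tag{3}$$

is admissible. The property uses no bound on $L$. Let $\tau^*$ be the least time constant of an admissible cut.

### C. Slow Profiles

A vector $\psi>0$ is a *slow profile* of $C$ if

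$$K_C\psi\le\tau(C)\,V\psi.\tag{4}$$

This implies $V\psi\ge0$. There are two natural choices.

If $C\neq\emptyset$, a nonnegative maximizer in (2) satisfies $K_C\psi=(\tau(C)-1)V\psi$. It is positive because $V^{-1}$ is. This is the *slowest error mode*, the Perron vector of $J_C^{-1}K_C$.

For exact arithmetic, take

$$\psi=(tV-K_C)^{-1}\mathbf 1,\qquad t=\lfloor\tau(C)\rfloor.\tag{5}$$

Here $t$ is the least integer for which $tV-K_C$ is positive definite. That matrix has nonpositive off-diagonal entries, so $\psi>0$ and (4) holds.

## III. SLOW-MODE RECUTTING

### A. SMR Steps

Start from any admissible $C_0$. Round $k$ is as follows.

**SMR Probe:** Compute a slow profile $\psi$ of $C_{k-1}$.

**SMR Recut:** Let $C_k$ be any admissible cut of minimum weight under

$$w_{ij}:=|V_{ij}|\psi_i\psi_j.\tag{6}$$

Each round also certifies a lower bound. Since $C_k$ minimizes $\psi^TK_C\psi=2w(C)$, we have $\tau^*\ge1+2w(C_k)/\psi^TV\psi$.

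### B. Convergence

In Theorems 1 and 2, the constant $A$ may be taken to be either

$$A=L^2(L+1)\quad\text{(embedded subgraphs)}\qquad\text{or}\qquad A=2\tau_J/\tau^*\quad\text{(either design)}.\tag{7}$$

The first theorem concerns a single Recut and needs no Probe. See Appendix I for both proofs.

**Theorem 1:** Let $\psi>0$ satisfy $V\psi\ge0$. Every admissible cut $C'$ of minimum weight under (6) satisfies

$$\tau(C')\le\tau^*+2\sqrt{A\tau^*}.$$

If $V$ is diagonally dominant, one may take $\psi=\mathbf 1$. The usual weighted edge-cut objective of graph partitioning is then asymptotically optimal as $\tau^*\to\infty$ with $L$ fixed.

Our main result shows that probing reduces the error term to a constant.

**Theorem 2:** The excess $g_k:=\tau(C_k)-\tau^*$ of SMR satisfies

$$g_{k+1}\le2\sqrt{A\max\{g_k+1,\,A\}},\tag{8}$$

and consequently

$$\tau(C_k)\le\tau^*+(4A+2)\,\tau_J^{\,1/2^k}.\tag{9}$$

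In particular, $\tau(C_k)\le\tau^*+8A+4$ as soon as $2^k\ge\log_2\tau_J$.

With the first choice in (7), the final error does not depend on $N$, the node degrees, the noise levels, or the spread of the coefficients.

## IV. COMPUTATIONAL COST

For dipoles, a Recut is a maximum-weight matching problem. For trees, it is a maximum spanning tree problem. For larger subgraphs, minimum-weight decomposition includes the NP-hard problem of partition into triangles [10].

The Delaunay GMs of [1] are planar, however, and an adaptation of Baker's layering method [11] handles them. See Appendix II for the proofs of the next two theorems.

**Theorem 3:** Let $V$ be a rational matrix as in Section II. An admissible cut $C$ with the following guarantee can be found in polynomial time.

1. For dipoles and singletons on any graph, $\tau(C)\le\tau^*+100$.
2. For embedded trees on any graph, $\tau(C)\le\tau^*+16\tau_J/\tau^*+4$.
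3. For embedded subgraphs on a planar graph, with $L$ and $\delta\in(0,1]$ fixed and membership in $\mathcal B$ testable in polynomial time,
$$\tau(C)\le(1+\delta)\tau^*+16L^2(L+1)+2.$$

Unless P = NP, the error in the first case cannot be reduced to zero.

**Theorem 4:** Finding a decomposition into dipoles and singletons with time constant exactly $\tau^*$ is NP-hard, even for planar GMs with nonnegative partial correlations.

## V. EXAMPLE: ONE CUT IS NOT ENOUGH

Consider dipoles on a chain with $N\equiv1\pmod 4$ and $V=\operatorname{tridiag}(-1,2,-1)$. The least eigenvalue of $V$ is $\lambda\sim\pi^2/N^2$. With $\psi=\mathbf 1$, every maximum matching gives a minimum-weight cut.

If the unmatched node is an endpoint, each node meets at most one cut edge. Then $x^TK_Cx\le\|x\|^2$, so $\tau^*\le1+1/\lambda$.

If the unmatched node is the center $m$, it meets two cut edges. The endpoints meet none, and all other nodes meet one. Therefore

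$$x^TK_Cx\ge\|x\|^2+x_m^2-x_1^2-x_N^2-x^TVx.$$

Taking $x_i=\sin(\pi i/(N+1))$ gives $\tau(C)\ge1/\lambda+(2/\pi^2-o(1))N$. Hence

$$\tau(C)-\tau^*\ge(2/\pi-o(1))\sqrt{\tau^*}.$$

Thus the square root in Theorem 1 is necessary, and the reweighting in Theorem 2 gives a real improvement.

## VI. DISCUSSION AND CONCLUSION

For models with nonnegative partial correlations, a few minimum cuts determine the best convergence time of ESA up to an additive constant that depends only on the subgraph size. SMR is an offline design procedure. Once it has run, ESA operates unchanged.

The results also give a worst-case guarantee for correlations of mixed sign. Suppose that the matrix $\bar V$ obtained by making every off-diagonal entry nonpositive is positive definite, so that the model is walk-summable [6]. The Neumann series gives $|J_C^{-1}K_C|\le\bar J_C^{-1}\bar K_C$ entrywise, with equality when $V=\bar V$. SMR applied to $\bar V$ therefore nearly minimizes the worst time constant over all sign patterns.

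We do not know whether a constant additive error is achievable for each individual sign pattern. Other open problems are the best dependence on $L$, a fully in-network Recut, and the design of subgraphs under link failures.

## APPENDIX I
## PROOFS OF THEOREMS 1 AND 2

### A. Weighted Quadratic Forms

Let $\psi>0$ and write $x_i=\psi_if_i$. For any symmetric $H$ whose off-diagonal support lies in $\mathcal E$, expanding the squares gives the standard identity

$$x^THx=\sum_{(i,j)\in\mathcal E}(-H_{ij})\psi_i\psi_j(f_i-f_j)^2+\sum_i\psi_i(H\psi)_if_i^2.\tag{10}$$

Assume from now on that $V\psi\ge0$ and $x\ge0$, and let $w$ be given by (6). Taking $H=V$ yields

$$D(f):=\sum_{(i,j)\in\mathcal E}w_{ij}(f_i-f_j)^2\le x^TVx.\tag{11}$$

For nonnegative edge weights $\omega$, define

$$\langle C\rangle_\omega:=2\sum_{(i,j)\in C}\omega_{ij}f_if_j,\qquad M_\omega:=\sum_{(i,j)\in\mathcal E}\omega_{ij}(f_i^2+f_j^2).$$

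Thus $x^TK_Cx=\langle C\rangle_w$.

### B. Exchange Inequality

The first lemma shows that a cut chosen for one vector is nearly the best cut for every nonnegative vector.

**Lemma 1:** Let $0\le\omega\le w$, and let $C'$ minimize $\omega$ in a family of cuts with the patching property. For every $C$ in the family,

$$\langle C'\rangle_\omega\le\langle C\rangle_\omega+2\sqrt{2D(f)M_\omega}.$$

*Proof:* For $s\ge0$, put $S=\{i:f_i^2>s\}$. Compare $C'$ with the cut (3) and cancel their common edges inside $S^c$. This gives

$$\omega(C'\setminus\mathcal E(S^c))\le\omega(C\cap\mathcal E(S))+\omega(\partial S).$$

Integrating over $s$,

$$\sum_{C'}\omega_{ij}\max(f_i^2,f_j^2)\le\sum_C\omega_{ij}\min(f_i^2,f_j^2)+\sum_{\mathcal E}\omega_{ij}|f_i^2-f_j^2|.$$

The product $f_if_j$ lies between the minimum and the maximum. By Cauchy–Schwarz, the last sum is at most $\sqrt{2D(f)M_\omega}$. Multiplying by two proves the claim. ∎

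### C. Capping Heavy Edges

Strong couplings inside subgraphs can make $M_w$ very large. We remove their effect by capping the weights. For $\omega\ge0$, define

$$c_\omega(i):=\min\{\omega(\partial U):i\in U\in\mathcal B\},\qquad\tilde\omega_{ij}:=\min\{\omega_{ij},c_\omega(i),c_\omega(j)\}.$$

Capping is monotone in $\omega$. The minimum defining $c_\omega(i)$ is attained at a connected set, because the component of $i$ in $U$ has its boundary inside $\partial U$.

**Lemma 2:** Let $\mathcal B'$ be a hereditary family containing every connected member of $\mathcal B$. Let $C'$ minimize $\omega$ among cuts of $\mathcal B'$-decompositions. Then $\tilde\omega=\omega$ on $C'$, and $C'$ also minimizes $\tilde\omega$ among these cuts.

*Proof:* Call an edge *heavy* if capping lowers its weight. Suppose that the cut $C$ of a $\mathcal B'$-decomposition contains a heavy edge $e=(i,j)$, say with $\tilde\omega_e=c_\omega(i)<\omega_e$.

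Take a connected $U$ attaining $c_\omega(i)$. Then $j\in U$, since otherwise $\omega(\partial U)\ge\omega_e$. Make $U$ a part, and remove its nodes from all other parts. The new cut is $(C\setminus\mathcal E(U))\cup\partial U$. Because

$$\tilde\omega(\partial U)\le\omega(\partial U)=\tilde\omega_e<\omega_e,$$

this operation strictly lowers the $\omega$-weight and does not raise the $\tilde\omega$-weight.

Hence $C'$ has no heavy edge. Moreover, repeating the operation turns any $C$ into a cut $C^\circ$ with no heavy edge. Therefore

$$\tilde\omega(C)\ge\tilde\omega(C^\circ)=\omega(C^\circ)\ge\omega(C')=\tilde\omega(C').\qquad∎$$

**Lemma 3:** For the cut $C$ of any $\mathcal B$-decomposition,

$$2M_{\tilde w}\le L^2(L+1)\,x^TJ_Cx.$$

*Proof:* Write $c=c_w$, and let $U$ attain $c(i)$. At most $L-1$ edges at $i$ stay inside $U$, each with capped weight at most $c(i)$. The remaining edges at $i$ have total weight at most $c(i)$. Hence

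$$M_{\tilde w}\le L\sum_ic(i)f_i^2.\tag{12}$$

Now let $U$ be a part of the given decomposition. Label its $n\le L$ nodes so that $f_1\ge\dots\ge f_n$. Put $U_l=\{1,\dots,l\}$, and set $d_l=f_l-f_{l+1}$ for $l<n$ and $d_n=f_n$.

Let $x_U$ and $f_U$ be the restrictions to $U$, extended by zero. The absolute difference of $f_U$ across an edge is the sum of those $d_l$ for which the edge lies in $\partial U_l$. By (11),

$$x_U^TVx_U\ge D(f_U)\ge\sum_lw(\partial U_l)\,d_l^2.$$

For $l\ge k$ we have $k\in U_l\in\mathcal B$, so $w(\partial U_l)\ge c(k)$. By Cauchy–Schwarz,

$$c(k)f_k^2\le(n-k+1)\sum_{l\ge k}c(k)\,d_l^2\le(n-k+1)\,x_U^TVx_U.$$

Sum over $k$ and over the parts, and use $\sum_Ux_U^TVx_U=x^TJ_Cx$. This gives $\sum_ic(i)f_i^2\le\frac12L(L+1)x^TJ_Cx$. Combine it with (12). ∎

### D. Proof of Theorem 1

Let $C^*$ be an optimal cut, let $C'$ minimize $w$, and normalize $x\ge0$ by $x^TVx=1$. We claim that every admissible $C$ satisfies

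$$x^TK_{C'}x\le x^TK_Cx+2\sqrt{A\tau^*D(f)}.\tag{13}$$

For $A=L^2(L+1)$, apply Lemma 2 with $\mathcal B'=\mathcal B$, and then Lemma 1 with $\omega=\tilde w$. We have $\langle C'\rangle_{\tilde w}=\langle C'\rangle_w$ and $\langle C\rangle_{\tilde w}\le\langle C\rangle_w$. Lemma 3 applied to $C^*$ gives $2M_{\tilde w}\le A\tau^*$, and (13) follows.

For $A=2\tau_J/\tau^*$, apply Lemma 1 with $\omega=w$. The condition $V\psi\ge0$ gives $\sum_jw_{ij}\le V_{ii}\psi_i^2$. Hence $M_w\le\sum_iV_{ii}x_i^2\le\tau_J$, and (13) follows again.

Now choose $x$ to attain (2) for $C'$, and take $C=C^*$ in (13):

$$\tau(C')-1\le\tau^*-1+2\sqrt{A\tau^*D(f)}.\tag{14}$$

Since $D(f)\le1$ by (11), the theorem follows. ∎

### E. Proof of Theorem 2

Let $C=C_k$, $C'=C_{k+1}$, and $\tau=\tau(C)$, and keep $x$ as in (14). The matrix $H=\tau V-K_C$ satisfies $-H_{ij}\ge\tau|V_{ij}|$ on $\mathcal E$, and $H\psi\ge0$ by (4). Identity (10) therefore gives

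$$x^TK_Cx\le\tau-\tau D(f).$$

In words, a vector whose shape differs from the slow profile cannot be slow for $C$. Substituting in (13),

$$\tau(C')-1\le\tau-\tau D(f)+2\sqrt{A\tau^*D(f)}.\tag{15}$$

For $0<\theta\le1$, add $1-\theta$ times (14) to $\theta$ times (15). Since $\tau^*\le\tau$,

$$2\sqrt{A\tau^*D(f)}\le\theta\tau D(f)+A/\theta.$$

The terms containing $D(f)$ cancel, leaving

$$g_{k+1}\le\theta(g_k+1)+A/\theta.\tag{16}$$

Choosing $\theta=\min\{1,\sqrt{A/(g_k+1)}\}$ proves (8).

Put $B=4A+2$ and $u_k=\max\{g_k+1,B\}$. Then

$$\sqrt{Bu_k}-2\sqrt{Au_k}\ge\sqrt B\,(\sqrt B-\sqrt{B-2})\ge1,$$

so (8) implies $u_{k+1}\le\sqrt{Bu_k}$. Since $u_0/B\le\tau_J$, induction gives $u_k\le B\tau_J^{1/2^k}$. This proves (9). ∎

## APPENDIX II
## COMPUTATIONAL COST

### A. Proof of Theorem 3

Use the profile (5), finding $t$ by binary search with positive-definiteness tests. The profile depends only on $V$ and the current cut, so its bit length is polynomial in every round. The quantity $\log\tau_J$ is also polynomial in the input length.

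*1) Dipoles and trees:* Maximum-weight matchings [12] and maximum spanning trees are computable in polynomial time. Apply Theorem 2 with $A=12$ and $A=2\tau_J/\tau^*$, respectively.

*2) Planar graphs:* Let $A=L^2(L+1)$ and $r=\lceil A/\delta\rceil\ge L$. Form breadth-first layers from any root, and mark the layers whose depth is divisible by $r$. Let $\mathcal B'$ consist of the node sets that meet at most one marked layer. This family is hereditary and contains every connected member of $\mathcal B$.

Replace Recut by two stages.

In the first stage, find a cut $Z$ of minimum $w$-weight among $\mathcal B'$-decompositions. This amounts to separating the marked layers from one another. It takes one minimum source–sink cut between each pair of consecutive marked layers.

In the second stage, let $w^\circ$ equal $w$ off $Z$ and zero on $Z$. Find a $\mathcal B$-decomposition whose cut $C'$ minimizes $w^\circ$. By heredity, its parts may be assumed connected in the graph with $Z$ deleted.

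Each component of that graph spans at most $2r-1$ layers. In a planar graph, $k$ consecutive breadth-first layers induce a subgraph of treewidth $O(k)$ [11], [13]. Dynamic programming over a tree decomposition, recording the parts that meet each bag, therefore finds $C'$ with $N^{O(rL)}$ operations.

For the analysis, let $x\ge0$ with $x^TVx=1$, and put $\Delta=2\sqrt{2D(f)M_{\tilde w}}$. For $0\le s<r$, let $Z_s$ consist of the edges joining depths $m$ and $m+1$ with $m\equiv s\pmod r$. These are pairwise disjoint cuts of $\mathcal B'$-decompositions. Apply Lemmas 1 and 2 to each and average:

$$\langle Z\rangle_w\le\tfrac1r\langle\mathcal E\rangle_{\tilde w}+\Delta\le M_{\tilde w}/r+\Delta.$$

The capped version of $w^\circ$ is at most $\tilde w$. The same lemmas thus give $\langle C'\rangle_{w^\circ}\le\langle C\rangle_w+\Delta$ for every admissible $C$.

Finally, $\langle C'\rangle_w\le\langle Z\rangle_w+\langle C'\rangle_{w^\circ}$, and $2M_{\tilde w}\le A\tau^*$ by Lemma 3. Hence

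$$x^TK_{C'}x\le x^TK_Cx+\delta\tau^*/2+2\sqrt{4A\tau^*D(f)}.$$

This is (13) with $4A$ in place of $A$ and an extra term $\delta\tau^*/2$. The derivation of (16), with $\theta=1/2$, now gives

$$g_{k+1}\le(g_k+1)/2+8A+\delta\tau^*/2.$$

After $\lceil\log_2\tau_J\rceil$ rounds, $g_k\le\delta\tau^*+16A+2$. ∎

### B. Proof of Theorem 4

We reduce from PARTITION [10], which asks whether positive integers $s_1,\dots,s_n$ with sum $\sigma$ have a subset of sum $\sigma/2$. Using the same symbol for a node and its variable, define $V$ by the quadratic form

$$3\sigma\big[(a-a')^2+(b-b')^2\big]+\sum_js_j\big[(a-p_j)^2+(p_j-v_j)^2+(v_j-q_j)^2+(q_j-b)^2+p_j^2+v_j^2+q_j^2\big].$$

This matrix satisfies the assumptions of Section II, and its graph is planar.

If the edge $aa'$ is cut, the indicator vector of $\{a,a'\}$ gives $\tau\ge7$. The same holds for $bb'$. If neither edge is cut, then $\tau\le5$. This follows by summing $2ap_j\le(a-p_j)^2+3p_j^2$, $2p_jv_j\le p_j^2+v_j^2$, and their mirror images. Hence an optimal matching contains both edges.

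Cutting one more edge strictly increases $\tau$, because the slowest mode is positive. So an optimal matching also pairs every $v_j$ with $p_j$ or $q_j$. Let $I$ be the set of indices for which $v_j$ is paired with $p_j$.

Consider a reference instance with $n=2$, $s_1=s_2=\sigma/2$, and $I=\{1\}$. Call its time constant $1+\kappa$. By (10), its slowest mode is unique up to scale, and hence invariant under the reflection of this instance. The mode takes a common value $h$ at $a,b$ and a common value $h'$ at $a',b'$. It takes values $(\alpha,\beta,\gamma)$ at $(p_1,v_1,q_1)$ and $(\gamma,\beta,\alpha)$ at $(p_2,v_2,q_2)$.

The eigenvector equations at $p_1$ and $q_1$ are

$$\kappa(3\alpha-h-\beta)=h,\qquad\kappa(3\gamma-h-\beta)=h+\beta.$$

Thus $\gamma>\alpha$.

Return to the given instance and an arbitrary $I$. Define $\psi$ by the same values, using $(\alpha,\beta,\gamma)$ on path $j$ if $j\in I$ and the reverse otherwise. Then $(K_C-\kappa V)\psi$ vanishes except at $a$ and $b$, where its values are

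$$\pm(1+\kappa)(\alpha-\gamma)\Big(\sum_{j\in I}s_j-\frac\sigma2\Big).$$

Since $\psi_a=\psi_b$, we get $\psi^T(K_C-\kappa V)\psi=0$. Hence $\tau(C)\ge1+\kappa$.

Equality forces $\psi$ to be an eigenvector, and so forces $\sum_{j\in I}s_j=\sigma/2$. Conversely, if this sum is $\sigma/2$, then (10) shows that $\kappa V-K_C$ is positive semidefinite, and equality holds.

Whenever the PARTITION instance has a solution, every optimal matching therefore exhibits one. ∎
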